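# On the maximal domains of pseudoconvexity of a sum of linear fractional functions with independent denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein determined the maximal open domains of pseudoconvexity of the sum of two linear fractional functions. We extend their result to any number $k\ge2$ of nonconstant ratios whose denominators are linearly independent affine functions. For two ratios which cannot be merged, this independence is automatic. Let $k+\nu$ be the rank of the numerators and denominators taken together. If $\nu\ge2$, there is no domain of pseudoconvexity. If $\nu=1$, the maximal domains are the connected components of the solution set of an explicit quadratic matrix inequality of order $k-1$; the main point is that every component is convex. In this case the maximal domains are disjoint and finite in number, and pseudoconvexity on the interior of a polyhedron is decided by a finite test on its generators. If $\nu=0$ and $k\ge3$, pseudoconvexity is characterized by an eigenvalue condition. Examples with three ratios show that there may be uncountably many maximal domains when $\nu=0$ or when the denominators are dependent.

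**KeyWords** fractional programming, sum of ratios, pseudoconvexity, matrix inequalities.

**2020 Mathematics Subject Classification** 26B25, 90C32.

## 1 Introduction

Sums of linear ratios occur as objective functions in transportation, portfolio and clustering models; see the survey [11]. Each ratio is pseudolinear, but the sum may have local minima which are not global. It is therefore useful to know on which convex sets the sum is pseudoconvex, since on such a set every stationary point is a global minimum.

For quadratic functions this question was studied by Martos [12] and Ferland [10], among others. Pseudoconvexity of a quadratic function divided by an affine one is treated in [4], and that of the sum of two linear ratios in [6]. The sum of a linear and a linear fractional function on the nonnegative orthant is the subject of [7]. The closest work is that of Cambini and Martein [5], whose Theorem 4.1 lists the maximal open domains of pseudoconvexity of the sum of two linear ratios: there are at most two, and they are polyhedra. Quasiconvexity of longer sums was considered by Bykadorov [3], and separable sums fall under the theory of [9]. We know of no earlier description of the maximal domains for general sums of three or more ratios.

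Here the number $k$ of ratios is arbitrary. We assume that the denominators are linearly independent affine functions of $x\in\Re^n$. This covers the setting of [5] and is the generic situation for $k\le n+1$.

The classical second order conditions define a region which must contain every domain of pseudoconvexity. They do not identify the maximal domains, because the components of this region need not be convex. Our main result is that the components are convex, for every $k$, when the numerators raise the rank of the denominators by exactly one. They are then the maximal domains, although for $k\ge3$ they need not be polyhedra. The proof rests on an identity which links the second order conditions at two different points (Lemma 3.3). Describing a domain through the sign of a polar form is an idea used for quadratic functions in [10]; here the polar form is matrix valued.

If the rank is raised by two or more, no domain exists, even for dependent denominators. If it is not raised, we characterize the open convex sets on which the sum is pseudoconvex, and we show that a finite list of maximal domains is in general impossible.

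In Section 2 the problem is put in homogeneous form, and the homogeneous function is studied in Section 3. Section 4 contains the main theorem and its consequences, and Section 5 gives examples.

## 2 Statement of the problem

Let $a_i,b_i$ be affine functions on $\Re^n$, and let

$$h(x)=\sum_{i=1}^k\frac{a_i(x)}{b_i(x)},\qquad H=\{x\in\Re^n:\ b_i(x)>0,\ i=1,\dots,k\}\neq\emptyset .$$

A denominator may be constant, so a linear term counts as one ratio. Ratios with proportional denominators can be merged, and constant ratios can be deleted, without affecting pseudoconvexity on any given set. A single ratio is pseudolinear. We therefore assume throughout:

**(R)** $k\ge2$, no two denominators are proportional, and no ratio is constant.

Affine functions are regarded as vectors of $\Re^{n+1}$, constant terms included. Set

$$r=\operatorname{rank}[b_1,\dots,b_k],\qquad r+\nu=\operatorname{rank}[a_1,\dots,a_k,b_1,\dots,b_k].$$

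A differentiable function $f$ is pseudoconvex on a convex set $S$ if $\nabla f(x)^T(x'-x)<0$ whenever $x,x'\in S$ and $f(x')<f(x)$. A *domain of pseudoconvexity* of $h$ is a nonempty open convex set $S\subseteq H$ on which $h$ is pseudoconvex. By Zorn's lemma, every domain lies in one which is maximal under inclusion.

We use the following standard facts about a $C^2$ function $f$ on an open convex set $S$ (see [8] and [5, Section 3]). Pseudoconvexity implies quasiconvexity. Quasiconvexity implies that, at every $x\in S$,

$$u^T\nabla f(x)=0\ \Rightarrow\ u^T\nabla^2f(x)u\ge0. \tag{2.1}$$

Finally, $f$ is pseudoconvex on $S$ if and only if (2.1) holds on $S$ and every critical point in $S$ is a local minimum.

Choose a basis of the space spanned by the $a_i$ and the $b_i$, and let $L:\Re^n\to\Re^{r+\nu}$ be the affine map with these components. Each $a_i$ and $b_i$ is a linear function of $X=L(x)$, which we denote by the same letter. Thus

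$$h=g\circ L,\qquad g(X)=\sum_{i=1}^k\frac{a_i(X)}{b_i(X)},$$

and $g$ is homogeneous of degree zero. Euler's identity and its derivative give

$$\nabla g(X)^TX=0,\qquad \nabla^2g(X)X=-\nabla g(X). \tag{2.2}$$

For $S\subseteq H$ put $S^*=\{\lambda L(x):\lambda>0,\ x\in S\}$. The next statement takes the place of the Charnes–Cooper transformation used in [5].

**Theorem 2.1** *If $S\subseteq H$ is open and convex, then so is $S^*$. The function $h$ is pseudoconvex (quasiconvex) on $S$ if and only if $g$ is pseudoconvex (quasiconvex) on $S^*$.*

*Proof* The set $S^*$ is the image of the open convex cone $\{(\lambda x,\lambda):\lambda>0,\ x\in S\}$ under a surjective linear map, so it is open and convex. The lower level sets of $g$ in $S^*$ are the cones generated by the images of those of $h$ in $S$. Conversely, the latter are the preimages in $S$ of the former. This proves the assertion on quasiconvexity.

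If $X=\lambda L(x)$ and $X'=\lambda'L(x')$, then $g(X)=h(x)$, $g(X')=h(x')$ and, by (2.2),

$$\nabla g(X)^T(X'-X)=\frac{\lambda'}{\lambda}\nabla h(x)^T(x'-x).$$

This proves the assertion on pseudoconvexity. □

## 3 Pseudoconvexity of the homogeneous function

We begin with a rank restriction, for which the denominators need not be independent.

**Theorem 3.1** *If $\nu\ge2$, then $g$ is not quasiconvex on any nonempty open convex set on which the denominators are positive.*

*Proof* Use coordinates $X=(y,z_1,\dots,z_\nu)$ in which the denominators depend only on $y\in\Re^r$. Then

$$g=\sum_{l=1}^{\nu}z_l\varphi_l(y)+\psi(y),\qquad \varphi_l=\sum_{i=1}^k\frac{c_{il}}{b_i},$$

where the matrix $(c_{il})$ has rank $\nu$. The functions $1/b_i$ have their poles on distinct hyperplanes, so they are linearly independent. Hence $\varphi_1,\varphi_2$ are linearly independent.

Suppose that $g$ satisfies (2.1) on an open ball. After passing to a smaller ball, we may assume that $\varphi_1\ne0$ there. At a point of the ball, let $u$ have $z_1$-component $\varphi_2$, $z_2$-component $-\varphi_1$, and all other components zero. Then $u^T\nabla g=0$ and $u^T\nabla^2g\,u=0$. Since $\nabla^2g$ is positive semidefinite on $\nabla g^\perp$, the vector $\nabla^2g\,u$ is a multiple of $\nabla g$. Its $z_1$-component is zero, while that of $\nabla g$ is $\varphi_1$. Hence $\nabla^2g\,u=0$, that is, $\varphi_2\nabla\varphi_1=\varphi_1\nabla\varphi_2$. The rational function $\varphi_2/\varphi_1$ is therefore constant, a contradiction. □

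For the rest of this section let $r=k$ and $\nu\le1$. We take $y_i=b_i$, $i=1,\dots,k$, as coordinates, together with one further coordinate $z$ if $\nu=1$. Then

$$a_i(X)=\sum_{j=1}^kA_{ij}y_j+c_iz. \tag{3.1}$$

If $\nu=1$, then $c\neq0$. If $\nu=0$, we put $c=0$ and omit $z$. After subtracting the constant $A_{ii}$ from the $i$-th ratio, we may and do assume that $A_{ii}=0$. By (R), no $a_i$ vanishes identically.

For $X=(y,z)$ and $X'=(y',z')$ define the symmetric $k\times k$ matrix $Q(X,X')$ by

$$Q_{ii}=\frac{a_i(X)y_i'+a_i(X')y_i}{2},\qquad Q_{ij}=-\frac{A_{ij}y_jy_j'+A_{ji}y_iy_i'}{2}\quad(i\ne j). \tag{3.2}$$

It is symmetric and bilinear as a function of $(X,X')$. We write $Q(X)=Q(X,X)$, so that

$$\begin{aligned}t^TQ(X)t&=\sum_ia_i(X)y_it_i^2-\sum_{i,j}A_{ij}y_j^2t_it_j\\&=z\sum_ic_iy_it_i^2+\sum_{i,j}A_{ij}y_jt_i(y_it_i-y_jt_j).\end{aligned} \tag{3.3}$$

For $y>0$ and a direction $u=(v,\zeta)$, put $t_i=v_i/y_i^2$. Differentiating twice gives

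$$u^T\nabla^2g(X)u=2\sum_i\left(\frac{a_i(X)v_i^2}{y_i^3}-\frac{a_i(u)v_i}{y_i^2}\right)=2\left(t^TQ(X)t-\zeta\,c^Tt\right). \tag{3.4}$$

When $\nu=1$ we set

$$T=\{t\in\Re^k:c^Tt=0\},\qquad \varphi(y)=\frac{\partial g}{\partial z}=\sum_i\frac{c_i}{y_i}.$$

The notation $Q\succ_T0$ ($Q\succeq_T0$) means that $Q$ is positive definite (semidefinite) on $T$. Let

$$\Omega^*=\{(y,z):\ y>0,\ Q(y,z)\succ_T0\}.$$

The first lemma is a version, for homogeneous functions, of the usual inertia form of (2.1); compare [8].

**Lemma 3.1** *Let $y>0$.*

*i) If $\nu=0$ and $\nabla g(X)\ne0$, then $g$ satisfies (2.1) at $X$ if and only if $Q(X)$ has at most one negative eigenvalue.*

*ii) If $\nu=1$ and $\varphi(y)\ne0$, then $g$ satisfies (2.1) at $X$ if and only if $Q(X)\succeq_T0$.*

*Proof* Let $M=\nabla^2g(X)$ and choose $w$ with $w^T\nabla g(X)\neq0$. By (2.2), $X^TMX=0$ and $X^TMw\neq0$. Thus $M$ has signature $(1,1)$ on the plane spanned by $X$ and $w$. The $M$-orthogonal complement of this plane is

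$$W=\{u:\ u^T\nabla g(X)=0,\ w^TMu=0\}.$$

We have $\nabla g(X)^\perp=W\oplus\Re X$, and $(u+\alpha X)^TM(u+\alpha X)=u^TMu$ for $u\in W$. So (2.1) holds if and only if $M$ is positive semidefinite on $W$, which happens if and only if $M$ has at most one negative eigenvalue. For $\nu=0$, (3.4) shows that $M$ is congruent to $2Q(X)$, and i) follows.

In case ii), take for $w$ the unit vector of the $z$-axis. Then $w^TMu=-c^Tt$. Since $\varphi(y)\ne0$, the equation $u^T\nabla g(X)=0$ determines $\zeta$ from $v$. Hence $u\mapsto t$ is a bijection of $W$ onto $T$, and $u^TMu=2t^TQ(X)t$ on $W$ by (3.4). □

Next we show that the condition in ii) cannot degenerate inside an open set on which it holds.

**Lemma 3.2** *Let $\nu=1$. If $Q(X)\succeq_T0$ for all $X$ in an open set $U\subseteq\{y>0\}$, then $U\subseteq\Omega^*$.*

*Proof* Suppose that $t^TQ(X_0)t=0$ for some $X_0\in U$ and some nonzero $t\in T$. The quadratic form $q(X)=t^TQ(X)t$ has a local minimum at $X_0$, so it is positive semidefinite. Consequently, a variable whose square does not occur in $q$ does not occur in $q$ at all.

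Let $I=\{i:t_i\neq0\}$. By (3.3), $z^2$ does not occur in $q$, and the coefficient of $zy_i$ is $c_it_i^2$. Hence $c_i=0$ for $i\in I$. If $j\notin I$, then $y_j^2$ does not occur in $q$, and for $i\in I$ the coefficient of $y_iy_j$ is $A_{ij}t_i^2$. Hence $A_{ij}=0$ for $i\in I$, $j\notin I$. It follows that

$$g_I:=\sum_{i\in I}\frac{a_i}{y_i}=\sum_{i,j\in I}A_{ij}\frac{y_j}{y_i}.$$

Now fix any $\bar X=(\bar y,\bar z)\in U$. Put $s_i=1/\bar y_i$ for $i\in I$ and $s_i=0$ otherwise. Then $s\in T$ and

$$s^TQ(X)s=\sum_{i,j\in I}A_{ij}\frac{y_j}{\bar y_i}\left(\frac{y_i}{\bar y_i}-\frac{y_j}{\bar y_j}\right).$$

This function of $X$ is nonnegative on $U$ and vanishes at $\bar X$, so its gradient at $\bar X$ is zero. That gradient equals $-\nabla g_I(\bar X)$. Thus $g_I$ is locally constant on $U$. The functions $1$ and $y_j/y_i$, $i\ne j$, are linearly independent on every nonempty open set, so $A_{ij}=0$ for $i,j\in I$. Then $a_i\equiv0$ for $i\in I$, contrary to (R). □

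The following identity is the main tool of the paper.

**Lemma 3.3** *Let $\nu=1$, $X=(y,z)$, $X'=(y',z')$ and $t,s\in T$. If $y_it_i-y_i's_i$ has the same value $\kappa$ for all $i$, then*

$$2\,t^TQ(X,X')s=t^TQ(X)t+s^TQ(X')s. \tag{3.5}$$

*Proof* Write $a_i=a_i(X)$ and $a_i'=a_i(X')$. By (3.2),

$$2\,t^TQ(X,X')s=\sum_i(a_iy_i'+a_i'y_i)t_is_i-\sum_{i,j}A_{ij}y_jy_j'(t_is_j+s_it_j).$$

By the first line of (3.3), the right side of (3.5) minus the left side is therefore

$$\sum_i(a_it_i-a_i's_i)(y_it_i-y_i's_i)-\sum_{i,j}A_{ij}(y_jt_i-y_j's_i)(y_jt_j-y_j's_j).$$

In each term the last factor is $\kappa$. By (3.1) the expression equals

$$\kappa\sum_i\Big[\big(a_i-(Ay)_i\big)t_i-\big(a_i'-(Ay')_i\big)s_i\Big]=\kappa\,(z\,c^Tt-z'c^Ts)=0.\qquad\square$$

**Theorem 3.2** *Let $\nu=1$. Then $\varphi$ has no zero on $\Omega^*$, and every connected component of $\Omega^*$ is a convex cone. For $X,X'\in\Omega^*$ the following are equivalent:*

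*a) $X$ and $X'$ lie in the same component;*

*b) $Q(X,X')\succ_T0$;*

*c) $\varphi(y+\tau y')\ne0$ for every complex $\tau$ with $\operatorname{Re}\tau\ge0$.*

*Proof* If $\varphi(y)=0$, the vector $t_i=1/y_i$ belongs to $T$, and (3.3) gives $t^TQ(X)t=z\varphi(y)=0$. So $\varphi\ne0$ on $\Omega^*$.

For $X,X'\in\Omega^*$ we can therefore define a linear map $B$ on $T$ by

$$(Bt)_i=\frac{y_it_i-\kappa(t)}{y_i'},\qquad \kappa(t)=\frac1{\varphi(y')}\sum_j\frac{c_jy_jt_j}{y_j'}.$$

Here $\kappa(t)$ is the unique constant for which $Bt\in T$. Lemma 3.3 with $s=Bt$ gives

$$2\,t^TQ(X,X')Bt=t^TQ(X)t+(Bt)^TQ(X')Bt>0\qquad(0\ne t\in T). \tag{3.6}$$

In particular, $Q(X,X')$ is nondegenerate on $T$ for all $X,X'\in\Omega^*$.

*a) ⇒ b).* Fix $X$ and let $X'$ range over its component. The restriction of $Q(X,X')$ to $T$ is symmetric, nondegenerate and continuous in $X'$, so its signature is constant. It is positive definite for $X'=X$.

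*b) ⇒ a).* For $\lambda,\mu\ge0$, not both zero,

$$Q(\lambda X+\mu X')=\lambda^2Q(X)+2\lambda\mu\,Q(X,X')+\mu^2Q(X')\succ_T0.$$

This proves a). Together with the previous implication, it also shows that the components are convex cones.

It remains to compare b) and c). Extend $B$ to the complexification of $T$. The equation $Bt=-\tau t$ says that $(y_i+\tau y_i')t_i$ does not depend on $i$. If $\operatorname{Re}\tau\ge0$, the numbers $y_i+\tau y_i'$ are nonzero, so $t$ must be a multiple of the vector with components $1/(y_i+\tau y_i')$. Thus $-\tau$ is an eigenvalue of $B$ exactly when $\varphi(y+\tau y')=0$. Hence c) says that all eigenvalues of $B$ have positive real part. We finish with Lyapunov's classical argument, writing $G=Q(X,X')$.

If b) holds and $Bt=\lambda t$ with $t\ne0$, apply (3.6) to the real and imaginary parts of $t$ and add. This gives $(\operatorname{Re}\lambda)\,\bar t^{\,T}Gt>0$, so $\operatorname{Re}\lambda>0$.

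If c) holds and $0\neq t\in T$, then $t(\sigma)=e^{-\sigma B}t$ tends to $0$ as $\sigma\to+\infty$. By (3.6), $t(\sigma)^TG\,t(\sigma)$ is strictly decreasing. Hence $t^TGt>0$. □

When $\nu=0$ a domain may contain critical points. For $k\ge3$ they require no separate test.

**Theorem 3.3** *Let $\nu=0$ and $k\ge3$, and let $U\subseteq\{y>0\}$ be open and convex. The following are equivalent:*

*a) $g$ is pseudoconvex on $U$;*

*b) $g$ is quasiconvex on $U$;*

*c) $Q(y)$ has at most one negative eigenvalue for every $y\in U$.*

*Proof* We know that a) implies b). Since $g$ is a nonconstant rational function, its noncritical points are dense. So b) implies c), by Lemma 3.1 and continuity. Assume now c). We use elementary properties of semialgebraic sets, for which see [2].

*Step 1. The set $\Gamma$ of critical points of $g$ in $\{y>0\}$ has dimension at most $k-2$.*

The function $g$ is constant on each of the finitely many components of $\Gamma$. For a critical value $\gamma$, the corresponding critical points are singular zeros of the homogeneous polynomial $G=y_1\cdots y_k\,(g-\gamma)$. It suffices to show that $G$ has no repeated complex factor, since its singular zeros then form a set of dimension at most $k-2$.

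Suppose that $F^2$ divides $G$, where $F$ is homogeneous and nonconstant. For every $i$,

$$G|_{y_i=0}=a_i(y)\prod_{j\ne i}y_j\not\equiv0 .$$

This product has a repeated factor only if $a_i$ is a multiple of some $y_j$, and then $y_j^2$ is its only nonconstant square divisor, up to a scalar. The restriction $F|_{y_i=0}$ is nonzero and has the same degree as $F$. Hence $F$ is linear and, for every $i$, has exactly one nonzero coefficient outside position $i$. If $F$ has only one nonzero coefficient, this fails when $i$ is its position. If $F$ has two nonzero coefficients, it fails when $i$ is any third position. As $k\ge3$, we have a contradiction.

*Step 2. The function $g$ is quasiconvex on $U$.*

A segment in $U\setminus\Gamma$ has an open convex neighbourhood in $U\setminus\Gamma$. By Lemma 3.1, $g$ is pseudoconvex on this neighbourhood, so its maximum on the segment is attained at an endpoint. For fixed $y\in U\setminus\Gamma$, the points $y'$ such that $[y,y']$ meets $\Gamma$ lie in

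$$\{y+\lambda(w-y):\ w\in\Gamma,\ \lambda\ge1\},$$

a semialgebraic set of dimension at most $k-1$. Thus every segment in $U$ is a limit of segments which avoid $\Gamma$, and the claim follows by continuity.

*Step 3. Every critical point $\bar y\in U$ is a minimum on $U$.*

Let $P(v)$ be the first nonzero homogeneous term in the Taylor series of $g(\bar y+v)-g(\bar y)$, and let $m\ge2$ be its degree. As the limit of $\varepsilon^{-m}\big(g(\bar y+\varepsilon v)-g(\bar y)\big)$ for $\varepsilon\downarrow0$, the form $P$ is quasiconvex on $\Re^k$. As in the study of quasiconvex polynomials [1], we distinguish odd and even degrees.

Suppose that $m$ is odd, so $m\ge3$. On the line through $\bar y$ parallel to the $i$-th axis, $g$ has the form $\alpha y_i+\beta/y_i+\delta$. Its first two derivatives vanish at $\bar y_i$, so $\alpha=\beta=0$. Hence $P$ vanishes on all coordinate axes, and the convex cone $\{P\le0\}$ is all of $\Re^k$. Since $P$ is odd, $P\equiv0$, which is impossible.

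So $m$ is even, and $0=P(0)\le\max\{P(v),P(-v)\}=P(v)$ for all $v$. If $y\in U$ and $g(y)<g(\bar y)$, then $g\le g(\bar y)$ on $[\bar y,y]$, and therefore $P(y-\bar y)=0$. Such points $y$ form an open set, which must be empty because $P\not\equiv0$.

Step 2 gives (2.1) on all of $U$. Together with Step 3, this proves a). □

## 4 Sum of $k$ linear fractional functions

We now return to $h$. When $r=k$ and $\nu\le1$, we keep the normalization $A_{ii}=0$ and write $Q(x,x')=Q(L(x),L(x'))$ and $Q(x)=Q(x,x)$. The entries of $Q(x,x')$ are affine in each argument. For $\nu=1$ let

$$\Omega=\{x\in H:\ Q(x)\succ_T0\}=L^{-1}(\Omega^*).$$

**Theorem 4.1** *Assume (R), and let $S\subseteq H$ be a nonempty open convex set.*

*i) If $\nu\ge2$, then $h$ is not quasiconvex on $S$, whether or not the denominators are independent.*

*ii) If the denominators are linearly independent and $\nu=1$, the following are equivalent:*

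- *$h$ is pseudoconvex on $S$;*
- *$h$ is quasiconvex on $S$;*
- *$Q(x)\succeq_T0$ for all $x\in S$;*
- *$S\subseteq\Omega$.*

*The connected components of $\Omega$ are convex, and they are exactly the maximal domains of pseudoconvexity of $h$. Their number is less than $(6k)^{k+2}$, for every $n$. The one which contains a given point $x_0\in\Omega$ is*

$$\{x\in H:\ Q(x)\succ_T0,\ Q(x_0,x)\succ_T0\}. \tag{4.1}$$

*iii) If the denominators are linearly independent, $\nu=0$ and $k\ge3$, the following are equivalent:*

- *$h$ is pseudoconvex on $S$;*
- *$h$ is quasiconvex on $S$;*
- *$Q(x)$ has at most one negative eigenvalue for all $x\in S$.*

*Thus the maximal domains are the maximal nonempty open convex subsets of the part of $H$ on which this eigenvalue condition holds.*

*iv) If $\nu=0$ and $k=2$, then $h$ is pseudoconvex on $H$ unless $A_{12}<0$ and $A_{21}<0$. When both are negative, the maximal domains are the nonempty sets among $H\cap\{b_2>\theta b_1\}$ and $H\cap\{b_2<\theta b_1\}$, where $\theta=\sqrt{A_{21}/A_{12}}$.*

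*Proof* Statements i) and iii) follow from Theorem 2.1 together with Theorems 3.1 and 3.3, since $Q(\lambda X)=\lambda^2Q(X)$.

ii) The first condition implies the second. If $h$ is quasiconvex on $S$, then $g$ satisfies (2.1) on $S^*$. By Lemma 3.1, $Q\succeq_T0$ on the dense subset of $S^*$ where $\varphi\neq0$, and hence on all of $S^*$. This gives the third condition. The third condition gives $Q\succeq_T0$ on the open set $S^*$, so $S\subseteq\Omega$ by Lemma 3.2. Finally, let $S\subseteq\Omega$. By Theorem 3.2, $\varphi\neq0$ on $S^*$, so $g$ has no critical point there, and it satisfies (2.1) by Lemma 3.1. Thus $g$ is pseudoconvex on $S^*$, and $h$ is pseudoconvex on $S$.

Let $C$ run over the components of $\Omega^*$. By Theorem 3.2, the nonempty sets $L^{-1}(C)$ are open, convex and pairwise disjoint, and they cover $\Omega$. They are therefore the components of $\Omega$. Each of them is a domain of pseudoconvexity. Every domain is a connected subset of $\Omega$, so it lies in one of them. Hence they are the maximal domains, and (4.1) follows from Theorem 3.2 b).

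To count them, fix a basis of $T$ and let $p(X)=y_1\cdots y_k\det\big(Q(X)|_T\big)$, a polynomial of degree at most $3k-2$. The set $\Omega^*$ is open and closed in $\{p\ne0\}$, which is homeomorphic to $\{(X,w)\in\Re^{k+2}:wp(X)=1\}$. By Milnor's theorem [13], an algebraic subset of $\Re^m$ defined by equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ components. This gives the bound $(3k-1)(6k-3)^{k+1}<(6k)^{k+2}$.

iv) This case is contained in [5]; we include it for completeness. Up to a constant, $h=F(\rho)$, where $\rho=b_2/b_1$, $F(\rho)=A_{12}\rho+A_{21}/\rho$ and $A_{12}A_{21}\neq0$. Since

$$\nabla\rho(x)^T(x'-x)=\frac{b_1(x')}{b_1(x)}\big(\rho(x')-\rho(x)\big),$$

$h$ is pseudoconvex on $S$ exactly when $F$ is pseudoconvex on the open interval $\rho(S)$. If the coefficients have opposite signs, $F'$ has no zero. If both are positive, $F$ is convex. If both are negative, the only critical point of $F$ is the strict maximum $\theta$. □

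In case ii), pseudoconvexity on the interior of a polyhedron reduces to finitely many conditions.

**Corollary 4.1** *Assume the hypotheses of Theorem 4.1 ii). Let*

$$P=\operatorname{conv}\{x^1,\dots,x^l\}+\operatorname{cone}\{d^{l+1},\dots,d^m\},\qquad \emptyset\ne\operatorname{int}P\subseteq H.$$

*Put $X^\alpha=L(x^\alpha)$ for $\alpha\le l$ and $X^\alpha=L(d^\alpha)-L(0)$ for $\alpha>l$. Then $h$ is pseudoconvex on $\operatorname{int}P$ if and only if*

$$Q(X^\alpha,X^\beta)\succeq_T0,\qquad 1\le\alpha\le\beta\le m. \tag{4.2}$$

*Proof* If $h$ is pseudoconvex on $\operatorname{int}P$, the cone $(\operatorname{int}P)^*$ lies in one component of $\Omega^*$. Every $X^\alpha$ belongs to the closure of this cone, so (4.2) follows from Theorem 3.2 b) by continuity.

Conversely, for $x\in P$ we have $L(x)=\sum_\alpha\lambda_\alpha X^\alpha$ with $\lambda_\alpha\ge0$. Then (4.2) gives

$$Q(x)=\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta\,Q(X^\alpha,X^\beta)\succeq_T0,$$

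and Theorem 4.1 ii) applies. □

Condition (4.2) consists of $m(m+1)/2$ semidefiniteness tests of order $k-1$. For rational data it can be checked in time polynomial in the size of $h$ and of the list of generators.

The bound in Theorem 4.1 ii) is crude. For some sign patterns of $c$, Theorem 3.2 c) gives much more.

**Corollary 4.2** *Assume the hypotheses of Theorem 4.1 ii).*

*i) If all nonzero entries of $c$ have the same sign, then $h$ has at most one maximal domain of pseudoconvexity.*

*ii) If $c$ has exactly two nonzero entries, then $h$ has at most two.*

*Proof* i) If $y,y'>0$ and $\operatorname{Re}\tau\ge0$, every number $1/(y_i+\tau y_i')$ has positive real part. Hence $\varphi(y+\tau y')\ne0$, and $\Omega^*$ has at most one component.

ii) Let the nonzero entries be $c_1,c_2$. The equation $\varphi(y+\tau y')=0$ gives

$$(c_2y_1+c_1y_2)+\tau(c_2y_1'+c_1y_2')=0.$$

Its root is negative if $\varphi(y)\varphi(y')>0$. So $\Omega^*$ has at most one component for each sign of $\varphi$. □

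There is also a consequence for ordinary convexity.

**Corollary 4.3** *Assume (R), and let $1,b_1,\dots,b_k$ be linearly independent. If $h$ is convex on some nonempty open convex subset of $H$, then there is a largest such subset.*

*Proof* The function $h$ is convex on $S$ if and only if $\tilde h(x,w)=w+h(x)$ is quasiconvex on $S\times\Re$. This is a sum of $k+1$ ratios which satisfies (R), has independent denominators, and has $\nu\ge1$. By Theorem 4.1 i), $\nu=1$. With $z=w$ we get $c=(1,0,\dots,0)^T$. By (3.3), the corresponding set $\Omega$ has the form $\Omega_0\times\Re$, and it is convex by Corollary 4.2 i). By Theorem 4.1 ii), $\Omega_0$ is the required set. □

**Remark 4.1** Replacing $h$ by $-h$ changes $Q$ into $-Q$ and leaves $T$ unchanged. In case ii), the maximal domains of pseudoconcavity are therefore the components of $\{x\in H:-Q(x)\succ_T0\}$. In particular, in that case $h$ is not pseudolinear on any nonempty open convex set.

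## 5 Examples

The first example shows how the polyhedra of [5] arise from Theorem 4.1.

**Example 5.1** Let $k=2$ and $\nu=1$. The space $T$ is spanned by $t=(c_2,-c_1)^T$, and (3.3) factors as

$$t^TQt=(c_2y_1+c_1y_2)(c_1c_2z+c_2A_{12}y_2+c_1A_{21}y_1).$$

The maximal domains are the parts of $H$ where both factors are positive and where both are negative, whenever these are nonempty. For $h=z+(\beta z+\delta)/y_2$ the product is $(y_2+\beta)(\beta z+\delta)$. These are the two affine functions which appear in cases iv) and v) of Theorem 3.3 of [5].

With three ratios the maximal domains need not be polyhedra.

**Example 5.2** Let

$$h(x)=\frac{x_2+x_3}{x_1}+\frac{x_3}{x_2}+x_3,\qquad x_1,x_2>0.$$

Here $y=(x_1,x_2,1)^T$, $z=x_3$, $c=(1,1,1)^T$, and the only nonzero entry of $A$ is $A_{12}=1$. After substituting $t_3=-t_1-t_2$, the restriction of $Q(x)$ to $T$ has the matrix

$$\begin{pmatrix}x_3(x_1+1)+x_1x_2& x_3-x_2^2/2\\ x_3-x_2^2/2& x_3(x_2+1)\end{pmatrix}.$$

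Computing its determinant gives

$$\Omega=\{x>0:\ 4x_3(x_2+x_3)(x_1x_2+x_1+x_2)>x_2^4\}.$$

By Corollary 4.2 i), this set is convex and is the only maximal domain of pseudoconvexity of $h$.

The number of maximal domains in Theorem 4.1 ii) cannot be bounded independently of $k$.

**Example 5.3** In the variables $y,w\in\Re^m$ and $z\in\Re$, with $y,w>0$, let

$$h=z+\sum_{i=1}^m\left(\frac{w_i-z}{y_i}+\frac1{w_i}\right).$$

There are $k=2m+1$ independent denominators, $\nu=1$, and $\varphi=1-\sum_i1/y_i$. Denote by $\sigma,t_i,s_i$ the coordinates of $\Re^k$ which correspond to the denominators $1,y_i,w_i$. Then $T$ is given by $\sigma=\sum_it_i$, and (3.3) becomes

$$z\sigma^2+\sum_i\left[(w_i-z)y_it_i^2+w_is_i^2-s_i(\sigma+w_i^2t_i)\right].$$

Minimizing over $s$, we see that a point belongs to $\Omega$ exactly when

$$R(t)=z\sigma^2+\sum_i\left[(w_i-z)y_it_i^2-\frac{(\sigma+w_i^2t_i)^2}{4w_i}\right]$$

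is positive definite on $\Re^m$.

Let $x^0$ be the point with $z=0$, $w_i=1$ and $y_i=Y$ for all $i$. It belongs to $\Omega$ for large $Y$. For $l=1,\dots,m$, let $x^l$ be given by

$$z=3,\qquad y_l=\tfrac12,\quad w_l=1,\qquad y_i=Y,\quad w_i=m+3\quad(i\neq l).$$

At $x^l$ we have $R=R_0+mY\sum_{i\ne l}t_i^2$, where $R_0$ does not depend on $Y$. The value of $R_0$ at the $l$-th unit vector is $1-\frac{m-1}{4(m+3)}>0$. Hence $x^l\in\Omega$ for large $Y$.

Take also $Y>2m$. Then $\varphi$ is negative at $x^1,\dots,x^m$, and positive at $x^0$ and at the midpoint of any two of $x^1,\dots,x^m$. The components of $\Omega$ are convex and contain no zero of $\varphi$, so these $m+1$ points lie in different components. Thus $h$ has at least $(k+1)/2$ maximal domains. The exact maximum for given $k$ remains open.

Finally, the finiteness in Theorem 4.1 ii) fails if $\nu=0$ or if the denominators are dependent, already for three ratios.

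**Example 5.4** Let

$$h_1=x_1-\frac1{x_1}+\frac1{x_2}\quad(x_1,x_2>0),\qquad h_2=x_2+\frac{x_2}{x_1}+\frac1{x_1+1}\quad(x_1>0).$$

The function $h_1$ has independent denominators and $\nu=0$. The function $h_2$ has dependent denominators and $\nu=1$. Neither has a critical point.

At a noncritical point of a function $f$ of two variables, (2.1) reads

$$f_{x_1x_1}f_{x_2}^2-2f_{x_1x_2}f_{x_1}f_{x_2}+f_{x_2x_2}f_{x_1}^2\ge0.$$

For $h_j$ this reduces to $x_2\ge\gamma_j(x_1)$, where

$$\gamma_1(s)=\frac{s}{(1+s^2)^2},\qquad \gamma_2(s)=\frac{s(1-s)}{(1+s)^2}.$$

The domains of pseudoconvexity of $h_j$ are therefore the nonempty open convex subsets of $\{x_1>0,\ x_2>\gamma_j(x_1)\}$. Both functions $\gamma_j$ are strictly concave on $(0,1)$, since

$$\gamma_1''(s)=\frac{12s(s^2-1)}{(1+s^2)^4},\qquad \gamma_2''(s)=\frac{6(s-1)}{(1+s)^4}.$$

For $s\in(0,1)$, take a small open half-disc centred at $(s,\gamma_j(s))$ and lying above the tangent to the graph. It is a domain, so it lies in a maximal domain $D_s$ whose closure contains $(s,\gamma_j(s))$. If $s\ne s'$, the midpoint of $(s,\gamma_j(s))$ and $(s',\gamma_j(s'))$ lies strictly below the graph, so $D_s\neq D_{s'}$. Hence both $h_1$ and $h_2$ have uncountably many maximal domains of pseudoconvexity.

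## References

[1] Ahmadi A. A., Olshevsky A., Parrilo P. A., and Tsitsiklis J. N., *NP-hardness of deciding convexity of quartic polynomials and related problems*, Mathematical Programming, 137, 453-476, 2013.

[2] Bochnak J., Coste M., and Roy M.-F., *Real Algebraic Geometry*, Springer, 1998.

[3] Bykadorov I. A., *On quasiconvexity in fractional programming*, in Generalized Convexity, Lecture Notes in Economics and Mathematical Systems, Vol. 405, Springer, 281-293, 1994.

[4] Cambini A., Crouzeix J.-P., and Martein L., *On the pseudoconvexity of a quadratic fractional function*, Optimization, 51, 677-687, 2002.

[5] Cambini A., and Martein L., *On the maximal domains of pseudoconvexity of some classes of generalized fractional functions*, Department of Statistics and Applied Mathematics, University of Pisa.

[6] Cambini A., Martein L., and Schaible S., *On the pseudoconvexity of the sum of two linear fractional functions*, in Generalized Convexity, Generalized Monotonicity and Applications, Springer, 161-172, 2005.

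[7] Carosi L., and Martein L., *The sum of a linear and a linear fractional function: pseudoconvexity on the nonnegative orthant and solution methods*, Bulletin of the Malaysian Mathematical Sciences Society, 35, 2012.

[8] Crouzeix J.-P., and Ferland J. A., *Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons*, Mathematical Programming, 23, 193-205, 1982.

[9] Crouzeix J.-P., and Lindberg P. O., *Additively decomposed quasiconvex functions*, Mathematical Programming, 35, 42-57, 1986.

[10] Ferland J. A., *Domains of negativity and application to generalized convexity on a real topological vector space*, Pacific Journal of Mathematics, 48, no. 1, 1973.

[11] Frenk J., and Schaible S., *Fractional programming*, in Handbook of Generalized Convexity and Generalized Monotonicity, Springer, 335-386, 2005.

[12] Martos B., *Quadratic programming with a quasiconvex objective function*, Operations Research, 19, 87-97, 1971.

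[13] Milnor J., *On the Betti numbers of real varieties*, Proceedings of the American Mathematical Society, 15, 275-280, 1964.
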